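\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bcirc}{\mathrm{bcirc}}
\newcommand{\ran}{\mathrm R}
\newcommand{\nf}[1]{\Vert #1\Vert_F}
\newcommand{\ns}[1]{\Vert #1\Vert_\sigma}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\sigma}
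\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\title{The Worst-Case Convergence Rate, to Leading Order, of the Tensor Greedy Double-Block Extended Kaczmarz Method under the t-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor greedy double block extended Kaczmarz (TGDBEK) method of Mabiala and Tondji solves tensor least-squares problems under the t-product, choosing its blocks with a residual threshold $\eta\in(0,1]$. Its known error bound involves a run-dependent constant, which we show can vanish. At best, that bound needs about $\Gamma_0/\eta$ iterations to divide the squared error by $e$, where $\Gamma_0$ is the squared scaled condition number of the block circulant matrix. We prove linear convergence of the unchanged method, with a priori constants, for every right-hand side and every tensor without zero horizontal or lateral slices. Our bounds use a condition number $\Gamma\le\Gamma_0$ built from the individual Fourier slices, which can be exponentially smaller than $\Gamma_0$. In the long run, the worst-case number of iterations per factor $e$ is
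\[
\max\{\eta,\tfrac14\}\,\Gamma+O(\Gamma^{2/3}),
\]
uniformly in $\eta$, and explicit inconsistent systems attain the leading term. Thus lowering the threshold improves the leading term until $\eta=1/4$ and no further. If a bound on the spectral condition numbers of the Fourier slices is prescribed as well, we determine the worst case asymptotically within a factor of two.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the possibly inconsistent tensor linear system
\begin{equation}\label{eq:system}
\A*\X=\B,\qquad \A\in\mathbb R^{N_1\times N_2\times N_3},\quad \X\in\mathbb R^{N_2\times K\times N_3},\quad \B\in\mathbb R^{N_1\times K\times N_3},
\end{equation}
where $*$ is the t-product of Kilmer and Martin \cite{KM}. The goal is the minimum-norm least-squares solution $\X_*=\A^\dagger*\B$. We write $\B^\perp=\B-\A*\X_*$ for its residual.

For a consistent matrix system $\m A\m x=\m b$, the randomized Kaczmarz method of Strohmer and Vershynin \cite{SV} contracts the mean squared error by $1-\sigma_{\min}^+(\m A)^2/\nf{\m A}^2$. Zouzias and Freris \cite{ZF} reached least-squares solutions by adding a column iteration, and Du \cite{Du} tightened their analysis. For the greedy rule that projects onto the farthest hyperplane, Nutini et al.\ \cite{Nutini} proved the factor $1-\sigma(\bar{\m A},\infty)^2$. Here $\sigma(\bar{\m A},\infty)$ is a Hoffman-type constant of the row-normalized matrix, and this factor is never worse than the randomized one.

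Niu and Zheng \cite{NZ} project onto all equations whose normalized squared residual is at least $\eta$ times the largest. The estimates for this method and its relatives \cite{NZ,XYZ} have factors of the form
\[
1-\eta\,\frac{\nf{\m A_{J_k}}^2}{\sigma_{\max}^2(\m A_{J_k})}\,
\frac{\sigma_{\min}^+(\m A)^2}{\nf{\m A}^2-\nf{\m A_{J_{k-1}}}^2}.
\]
Such a factor can be small on a particular run, but it depends on the selected blocks $J_k$. A block step is also at least as good as the greedy single-row step that it contains \cite{ZL}, so the factor of \cite{Nutini} remains valid for every $\eta$.

Under the t-product, Ma and Molitor \cite{MM} bounded the rate of the randomized method through the individual Fourier slices of $\A$, and Tang et al.\ \cite{Tang} studied adaptive sampling. Li et al.\ \cite{Li} recently analysed a different, pseudoinverse-free greedy method for consistent systems in terms of the condition number of $\bcirc(\A)$. For inconsistent systems, Mabiala and Tondji \cite{MT} introduced TGDBEK, which applies the threshold rule to both rows and columns and generalizes a matrix method of Sun and Qin \cite{SQ}. Their main result \cite[Theorem~3.2]{MT} bounds $\nf{\X^{(k)}-\X_*}^2$ by a combination of powers of
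\begin{equation}\label{eq:old}
\alpha_0=1-\theta\,\kappa_{\rm block}(\A)\quad\text{and}\quad
\beta_0=1-\frac{\eta}{\Gamma_0},\qquad\text{where}\quad
\Gamma_0:=\frac{\nf{\bcirc(\A)}^2}{\sigma_{\min}^+(\bcirc(\A))^2}.
\end{equation}
Here $\kappa_{\rm block}$ is the smallest inverse squared condition number of a row block. The number $\theta$ is the smallest fraction of the squared error that lies in the active row space during the run. It is unknown in advance and can be zero (Example~\ref{ex:theta}). Even when $\theta>0$, the bound decays no faster than $\beta_0^k$, and $\beta_0$ deteriorates as $\eta$ decreases. The experiments in \cite{MT} show the opposite trend.

In this paper we find the worst-case rate of TGDBEK to leading order. We measure a run by
\[
\rho:=\limsup_{k\to\infty}\nf{\X^{(k)}-\X_*}^{2/k}.
\]
Up to an additive error of at most one, $1/(1-\rho)$ is the long-run number of iterations that divide the squared error by $e$. Section~\ref{sec:prelim} defines numbers $\kappa\le\Gamma\le\Gamma_0$ and $h\le1$ that do not depend on the run. For a matrix, $\kappa$ is the squared condition number and $\Gamma=\Gamma_0$. For every $\B$ and every $\A$ without zero horizontal or lateral slices, Theorem~\ref{thm:main} gives explicit error bounds at all iterations, which imply
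\[
\frac1{1-\rho}\le(1+\Phi^{1/3})^3,\qquad
\Phi=\min\Bigl\{\max\{\eta,\tfrac14\}\,h\Gamma,\ \eta\Gamma+2(\tfrac14-\eta)_+\kappa\Bigr\}.
\]
Compared with the count $\Gamma_0/\eta$ from \eqref{eq:old}, the threshold moves from the denominator to the numerator, and $\theta$ and $\kappa_{\rm block}$ disappear. The ratio $\Gamma_0/\Gamma$ can be exponential in $N_3$ (Example~\ref{ex:blur}). For fixed $\eta<1$ and large $h\Gamma$, the bound also improves the count $h\Gamma$ that corresponds to \cite{Nutini}, by the factor $\max\{\eta,1/4\}$. Theorem~\ref{thm:sharp} shows that the leading term $\max\{\eta,1/4\}\Gamma$ is attained for every $\eta$.

A uniform estimate of a single step cannot give this constant when $\eta<1$ (Remark~\ref{rem:onestep}). We instead bound the residual of a weighted sum of consecutive errors, and we do so while the column iteration moves the target of the row iteration.

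Section~\ref{sec:prelim} fixes the notation and the parameters. Section~\ref{sec:alg} recalls the algorithm and proves the upper bounds. Section~\ref{sec:examples} contains the examples and the lower bound, and Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Tensors are written in calligraphic letters, and matrices and vectors in bold. We put $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The sub-tensors $\A_{J,:,:}$ and $\A_{:,U,:}$ consist of the horizontal slices (rows) indexed by $J$ and the lateral slices (columns) indexed by $U$. The range $\ran(\A)$ is the set of all $\A*\X$ with $\X\in\mathbb R^{N_2\times K\times N_3}$, and $\ran(\A^\top)$ is defined likewise. We write $\sigma_{\min}^+$ and $\sigma_{\max}$ for the extreme nonzero singular values.

Throughout, $\A$ has no zero horizontal or lateral slice. The algorithm needs this, since it divides by the norms of these slices. No assumption is made on the rank of $\A$ or on $\B$.

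\subsection{Tensor preliminaries}

The Fourier slices of a tensor are the matrices
\[
\widehat\A_f=\sum_{l=1}^{N_3}e^{-2\pi\mathrm i(f-1)(l-1)/N_3}\A_{:,:,l},\qquad f\in[N_3].
\]
The following standard properties can be taken as the definitions of $*$, $\top$ and $\dagger$.

\medskip\noindent
\textbf{Fact 1} (see \cite{KM,MM})\textbf{.}
The block circulant matrix $\bcirc(\A)$ is unitarily equivalent to $\mathrm{diag}(\widehat\A_1,\dots,\widehat\A_{N_3})$. The $f$-th Fourier slices of $\A*\X$, $\A^\top$ and $\A^\dagger$ are $\widehat\A_f\widehat\X_f$, $\widehat\A_f^H$ and $\widehat\A_f^\dagger$. Moreover, $\nf{\X}^2=N_3^{-1}\sum_f\nf{\widehat\X_f}^2$.

\medskip
Let $F=\{f:\widehat\A_f\ne\m0\}$ and $\sigma_f=\sigma_{\min}^+(\widehat\A_f)$ for $f\in F$. Put
\[
\slo=\min_{f\in F}\sigma_f=\sigma_{\min}^+(\bcirc(\A)),\qquad \shi=\max_{f\in F}\sigma_f.
\]
On each of $\ran(\A^\top)$ and $\ran(\A)$ we use the inner product
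\[
\ip{\E}{\cG}:=\frac1{N_3}\sum_{f\in F}\sigma_f^2\,\mathrm{Re}\,\mathrm{tr}\bigl(\widehat\E_f^H\widehat\cG_f\bigr).
\]
Tensors in these ranges have zero Fourier slices outside $F$, so the associated norm satisfies
\begin{equation}\label{eq:equiv}
\slo\,\nf{\E}\le\ns{\E}\le\shi\,\nf{\E}.
\end{equation}
Finally, define the row weights and the normalized row residuals
\[
p_i:=\frac{\nf{\A_{i,:,:}}^2}{\nf{\A}^2},\qquad r_i(\E):=\frac{\nf{\A_{i,:,:}*\E}}{\sqrt{p_i}} .
\]
Each $r_i$ is a seminorm, $\sum_ip_i=1$, and $\sum_ip_ir_i(\E)^2=\nf{\A*\E}^2$.

\subsubsection*{Definition of the condition parameters.}
\begin{enumerate}
\item \textbf{Spectral condition number:} $\displaystyle\kappa:=\max_{f\in F}\sigma_{\max}^2(\widehat\A_f)/\sigma_f^2$.
\item \textbf{Scaled condition number:}
\[
\Gamma(\A):=\max_{f\in F}\max_{i\in[N_1]}\frac{\Vert(\widehat\A_f)_{i,:}\Vert_2^2}{p_i\,\sigma_f^2},\qquad
\Gamma:=\max\{\Gamma(\A),\Gamma(\A^\top)\}.
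\]
\item \textbf{Hoffman ratio:}
\[
h(\A):=\max_{\cO\ne\E\in\ran(\A^\top)}\frac{\ns{\E}^2}{\max_ir_i(\E)^2},\qquad h:=\max\{h(\A),h(\A^\top)\}.
\]
\end{enumerate}
With equal weights $p_i$, the number $\Gamma(\A)$ has the form of the constant used in \cite{MM} for random sampling. For a matrix system ($N_3=K=1$) we have $\Gamma=\nf{\m A}^2/\sigma_{\min}^+(\m A)^2$, and $h(\m A)\Gamma=\sigma(\bar{\m A},\infty)^{-2}$ in the notation of \cite{Nutini}. All upper bounds below remain true if $h$ is replaced by $1$.

\begin{lemma}\label{lem:basic}
Let $\E\in\ran(\A^\top)$, $\emptyset\ne J\subseteq[N_1]$ and $\cP_J:=\A_{J,:,:}^\dagger*\A_{J,:,:}$.
\begin{enumerate}
\item[(i)] Multiplication by $\cP_J$ is an orthogonal projector on $\ran(\A^\top)$ for $\ip\cdot\cdot$. For $i\in J$ we have $r_i(\E-\cP_J*\E)=0$ and $r_i(\E)=r_i(\cP_J*\E)$.
\item[(ii)] $\ns\E^2\le\nf{\A*\E}^2\le\kappa\ns\E^2$, and $r_i(\E)^2\le\Gamma\ns\E^2$ for all $i$.
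\item[(iii)] $1\le\kappa\le\Gamma\le\Gamma_0$ and $1/\Gamma\le h\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each Fourier slice of $\cP_J$ is an orthogonal projection matrix, so the map is idempotent and self-adjoint for any weighting of the slices. Its image lies in $\ran(\A_{J,:,:}^\top)\subseteq\ran(\A^\top)$. The claims on $r_i$ follow from $\A_{J,:,:}*\cP_J=\A_{J,:,:}$.

(ii) The columns of $\widehat\E_f$ lie in the range of $\widehat\A_f^H$. Hence, for $f\in F$,
\[
\sigma_f^2\nf{\widehat\E_f}^2\le\nf{\widehat\A_f\widehat\E_f}^2\le\kappa\sigma_f^2\nf{\widehat\E_f}^2,\qquad
\Vert(\widehat\A_f)_{i,:}\widehat\E_f\Vert_2^2\le p_i\Gamma\sigma_f^2\nf{\widehat\E_f}^2 .
\]
Sum over $f$ and use Fact~1.

(iii) We have $\sigma_{\max}^2(\widehat\A_f)\le\sum_i\Vert(\widehat\A_f)_{i,:}\Vert_2^2\le\Gamma\sigma_f^2$, so $\kappa\le\Gamma$. By Fact~1,
\[
\Vert(\widehat\A_f)_{i,:}\Vert_2^2\le N_3\nf{\A_{i,:,:}}^2=p_i\nf{\bcirc(\A)}^2,
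\]
so $\Gamma(\A)\le\Gamma_0$. Part (ii) gives $\ns\E^2\le\max_ir_i(\E)^2\le\Gamma\ns\E^2$, so $1/\Gamma\le h(\A)\le1$. The same arguments apply to $\A^\top$.
\end{proof}

\section{The TGDBEK algorithm and its convergence rate}\label{sec:alg}

We recall the method of \cite{MT}, which we do not modify.

\begin{center}
\begin{tabular*}{0.95\textwidth}{l}
\toprule
\textbf{Algorithm 1:} TGDBEK \cite{MT}\\
\midrule
\quad\textbf{Input:} $\A$, $\B$, $\eta\in(0,1]$. Set $\X^{(0)}=\cO$ and $\Z^{(0)}=\B$.\\[3pt]
\quad\textbf{for} $k=0,1,2,\dots$ \textbf{do}\\[3pt]
\qquad $c_j=\nf{\A_{:,j,:}^\top*\Z^{(k)}}^2/\nf{\A_{:,j,:}}^2$, \quad $U_k=\{j:c_j\ge\eta\max_lc_l\}$\\[3pt]
\qquad $\Z^{(k+1)}=\Z^{(k)}-\A_{:,U_k,:}*\A_{:,U_k,:}^\dagger*\Z^{(k)}$\\[3pt]
\qquad $\mathcal R=\B-\Z^{(k+1)}-\A*\X^{(k)}$\\[3pt]
\qquad $d_i=\nf{\mathcal R_{i,:,:}}^2/\nf{\A_{i,:,:}}^2$, \quad $J_k=\{i:d_i\ge\eta\max_ld_l\}$\\[3pt]
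\qquad $\X^{(k+1)}=\X^{(k)}+\A_{J_k,:,:}^\dagger*\mathcal R_{J_k,:,:}$\\[3pt]
\quad\textbf{end}\\
\bottomrule
\end{tabular*}
\end{center}

The rates are expressed through
\begin{equation}\label{eq:constants}
\begin{aligned}
\Phi_1&:=\min\{h\Gamma,\ \eta\Gamma+(1-\eta)\kappa\},\\
\Phi&:=\min\bigl\{\max\{\eta,\tfrac14\}\,h\Gamma,\ \eta\Gamma+2(\tfrac14-\eta)_+\kappa\bigr\},\qquad \Psi:=(1+\Phi^{1/3})^3 .
\end{aligned}
\end{equation}
Lemma~\ref{lem:basic}(iii) gives $1\le\Phi_1\le\Gamma$ and $\Phi\ge1/4$. We also put $T:=\lceil\Phi^{1/3}\rceil$ and $q:=(1-T/\Psi)^{1/2}$. Then
\begin{equation}\label{eq:Tq}
T^2+(1+1/T)^2\Phi\le\Psi,\qquad q\ge\tfrac34,\qquad q^2\le(1-1/\Psi)^T .
\end{equation}
To see this, let $x=\Phi^{1/3}>3/5$, so that $x\le T\le1+x$. The first left-hand side is at most $(1+x)^2+x(1+x)^2=\Psi$. Next, $T/\Psi\le(1+x)^{-2}\le25/64$, which gives the second inequality. The third is Bernoulli's inequality.

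Both updates of Algorithm~1 will turn out to be instances of one map. For $\E\in\ran(\A^\top)$ define
\[
J(\E):=\{i:r_i(\E)^2\ge\eta\max_lr_l(\E)^2\},\qquad S(\E):=\E-\cP_{J(\E)}*\E .
\]
Lemmas~\ref{lem:one} and~\ref{lem:window} estimate one step and $T$ steps of $S$. They also hold for $\A^\top$ on $\ran(\A)$, because $\sigma_f$, $\kappa$, $\Gamma$ and $h$ are unchanged by transposition. Lemma~\ref{lem:z} applies them to $\Z^{(k)}$, and Theorem~\ref{thm:main} to $\X^{(k)}$.

\begin{lemma}[One Greedy Step]\label{lem:one}
Let $\E\in\ran(\A^\top)$, $J=J(\E)$ and $t=\ns{\cP_J*\E}$. Then
\begin{equation}\label{eq:three}
r_i(\E)^2\le\Gamma t^2\ \ (i\in[N_1]),\qquad r_i(\E)^2\le\eta\Gamma t^2\ \ (i\notin J),\qquad \sum_{i\in J}p_ir_i(\E)^2\le\kappa t^2 .
\end{equation}
Moreover, $\ns\E^2\le\Phi_1t^2$ and $\ns{S(\E)}^2=\ns\E^2-t^2\le(1-1/\Phi_1)\ns\E^2$.
\end{lemma}

\begin{proof}
The set $J$ contains an index that maximizes $r_i(\E)$, and $r_i(\E)=r_i(\cP_J*\E)$ on $J$. So \eqref{eq:three} follows from Lemma~\ref{lem:basic}(ii), applied to $\cP_J*\E$, and the definition of $J$. The definition of $h$ now gives $\ns\E^2\le h\Gamma t^2$. Also,
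\[
\ns\E^2\le\sum_{i\notin J}p_ir_i(\E)^2+\eta\sum_{i\in J}p_ir_i(\E)^2+(1-\eta)\sum_{i\in J}p_ir_i(\E)^2\le\eta\Gamma t^2+(1-\eta)\kappa t^2 .
\]
The last claim follows from the Pythagorean theorem.
\end{proof}

The next lemma is the core of the paper. In units of $\sqrt\Gamma\,t$, a row residual is either at most $\sqrt\eta$, or it is at most $1$ and is followed by a zero. Its long-run average is therefore at most $\max\{\sqrt\eta,1/2\}$. The vanishing of the residual on the previous block is a familiar tool \cite{BW,NZ}, and \cite{Nutini} uses it in a multi-step analysis of matrices with many orthogonal rows. Here we combine it with an average of the errors weighted by the inverse step lengths.

\begin{lemma}[Several Greedy Steps with a Moving Target]\label{lem:window}
Let $\E_0,\cG_0,\dots,\cG_{T-1}\in\ran(\A^\top)$ and $\E_{k+1}=S(\E_k)+\cG_k$ for $0\le k<T$. With $g=\sum_{k<T}\ns{\cG_k}$,
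\[
\ns{\E_T}\le q\,\ns{\E_0}+6\sqrt\Gamma\,g .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} Put $\varepsilon=\sqrt\Gamma g\ge g$ and $g_k=\sum_{j<k}\ns{\cG_j}$. Since $S$ does not increase norms, $\ns{\E_k}\le\ns{\E_0}+g_k$. If $\ns{\E_0}\le6\varepsilon$, then $q\ge3/4$ gives $\ns{\E_T}\le q\ns{\E_0}+\frac32\varepsilon+g$, which suffices. As $S$ is homogeneous, we may therefore assume $\ns{\E_0}=1$ and $\varepsilon<1/6$.

In this proof write $J_k=J(\E_k)$, $t_k=\ns{\cP_{J_k}*\E_k}$ and $\Delta=\sum_{k<T}t_k^2$. We have
\[
\ns{\E_{k+1}}^2\le\ns{\E_k}^2-t_k^2+2(1+g_k)\ns{\cG_k}+\ns{\cG_k}^2
=\ns{\E_k}^2-t_k^2+(1+g_{k+1})^2-(1+g_k)^2 .
\]
Summation gives $\ns{\E_T}^2\le(1+g)^2-\Delta\le1+3\varepsilon-\Delta$. It is enough to prove
\begin{equation}\label{eq:goal}
\Delta\ge(1-6\varepsilon)\,T/\Psi,
\end{equation}
because then $\ns{\E_T}^2\le q^2+9\varepsilon\le(q+6\varepsilon)^2$. If $T\Delta\ge1$, then \eqref{eq:goal} follows from $\Psi\ge T^2$. From now on let $T\Delta<1$.

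\smallskip
\emph{Step 2: the errors stay aligned with $\E_0$.} For $k<T$ let $s_k=\sum_{j<k}t_j$, so that $s_k^2\le(T-1)\Delta<1$. Since $\ns{\E_0-\E_j}\le s_j+g$,
\[
\ip{\E_0}{\cP_{J_j}*\E_j}=t_j^2+\ip{\E_0-\E_j}{\cP_{J_j}*\E_j}\le t_j(t_j+s_j+g).
\]
Furthermore, $\sum_{j<k}t_j(t_j+s_j)=\frac12\bigl(s_k^2+\sum_{j<k}t_j^2\bigr)\le\frac12T\Delta$. From $\E_k=\E_0-\sum_{j<k}\cP_{J_j}*\E_j+\sum_{j<k}\cG_j$ we get
\[
\ip{\E_0}{\E_k}\ge1-\tfrac12T\Delta-gs_k-g\ge1-\tfrac12T\Delta-2\varepsilon>0\qquad(k<T).
\]
Thus $\E_k\ne\cO$, and $t_k>0$ by Lemma~\ref{lem:one}. Define
\[
\overline\E:=\sum_{k<T}\frac{\E_k}{t_k},\qquad \tau:=\sum_{k<T}\frac1{t_k}.
\]
Taking the inner product with $\E_0$ yields
\begin{equation}\label{eq:lower}
\ns{\overline\E}\ge(1-\tfrac12T\Delta-2\varepsilon)\,\tau .
\end{equation}

\emph{Step 3: the residuals of $\overline\E$ are small.} Fix a row $i$ and put $J_{-1}=\emptyset$. For $0\le k\le T$ let
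\[
z_{ik}=\begin{cases}r_i(\E_k)/t_k,& k<T\text{ and }i\notin J_{k-1},\\ 0,&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad R_i=\sum_{k=0}^Tz_{ik}.
\]
If $i\in J_{k-1}$, then Lemma~\ref{lem:basic} gives $r_i(\E_k)\le r_i(\cG_{k-1})\le\varepsilon$. Hence
\begin{equation}\label{eq:ri}
r_i(\overline\E)\le R_i+\varepsilon\tau .
\end{equation}
Let $Q_i=\{0\le k<T:i\in J_k\setminus J_{k-1}\}$. By \eqref{eq:three}, $z_{ik}^2\le\Gamma$ for $k\in Q_i$, and $z_{ik}^2\le\eta\Gamma$ for $k\notin Q_i$. If $k\in Q_i$, then $z_{i,k+1}=0$ and $k+1\notin Q_i$. So the pairs $\{k,k+1\}$ with $k\in Q_i$ are disjoint.

On each such pair, replace $(z_{ik},0)$ by $(z_{ik}/2,z_{ik}/2)$. This leaves $T+1$ numbers with the same sum $R_i$, each with square at most $\max\{\eta,1/4\}\Gamma$. Therefore
\begin{equation}\label{eq:Rmax}
R_i^2\le(T+1)^2\max\{\eta,\tfrac14\}\,\Gamma .
\end{equation}
The Cauchy--Schwarz inequality for the same numbers, followed by $z_{ik}^2\le\Gamma$, gives
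\[
\frac{R_i^2}{T+1}\le(T+1-2|Q_i|)\,\eta\Gamma+\frac12\sum_{k\in Q_i}z_{ik}^2
\le(T+1)\,\eta\Gamma+2(\tfrac14-\eta)_+\sum_{k\in Q_i}z_{ik}^2 .
\]
By the last inequality of \eqref{eq:three},
\[
\sum_ip_i\sum_{k\in Q_i}z_{ik}^2\le\sum_{k<T}\frac1{t_k^2}\sum_{i\in J_k}p_ir_i(\E_k)^2\le T\kappa .
\]
Consequently,
\begin{equation}\label{eq:Rmean}
\sum_ip_iR_i^2\le(T+1)^2\bigl(\eta\Gamma+2(\tfrac14-\eta)_+\kappa\bigr).
\end{equation}
Since $\overline\E\in\ran(\A^\top)$, its norm is at most $\sqrt h\max_ir_i(\overline\E)$ and at most $\bigl(\sum_ip_ir_i(\overline\E)^2\bigr)^{1/2}$. Insert \eqref{eq:ri} in both bounds. Using \eqref{eq:Rmax} and $h\le1$ in the first, and \eqref{eq:Rmean} and Minkowski's inequality in the second, we obtain
\begin{equation}\label{eq:upper}
\ns{\overline\E}\le(T+1)\sqrt\Phi+\varepsilon\tau .
\end{equation}

\emph{Step 4: comparison.} Let $u=\frac12T\Delta+3\varepsilon<1$. By \eqref{eq:lower} and \eqref{eq:upper}, $(1-u)\tau\le(T+1)\sqrt\Phi$. Two applications of Cauchy--Schwarz give $\tau\ge T^2/\sum_{k<T}t_k\ge T^{3/2}/\sqrt\Delta$. Squaring and using $(1-u)^2\ge1-2u$, we find
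\[
(1-T\Delta-6\varepsilon)\,T^3\le(T+1)^2\Phi\,\Delta .
\]
By \eqref{eq:Tq}, this gives $(1-6\varepsilon)T\le\bigl(T^2+(1+1/T)^2\Phi\bigr)\Delta\le\Psi\Delta$, which is \eqref{eq:goal}.
\end{proof}

\begin{lemma}[Convergence Rate of the $\Z$-Iterates]\label{lem:z}
The tensors $\W_k:=\Z^{(k)}-\B^\perp$ lie in $\ran(\A)$, and for all $k\ge0$,
\begin{gather*}
\ns{\W_{k+1}}^2=\ns{\W_k}^2-\ns{\W_{k+1}-\W_k}^2\le(1-1/\Phi_1)\ns{\W_k}^2,\\
\ns{\W_{k+T}}\le q\ns{\W_k}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $\W_0=\A*\X_*\in\ran(\A)$ and $\A^\top*\B^\perp=\cO$. Hence $U_k$ is the set $J(\W_k)$ formed with $\A^\top$ in place of $\A$. The tensor
\[
\A_{:,U_k,:}*\A_{:,U_k,:}^\dagger=(\A_{:,U_k,:}^\top)^\dagger*\A_{:,U_k,:}^\top
\]
is the corresponding projector, and it annihilates $\B^\perp$. By induction, $\W_{k+1}=S(\W_k)\in\ran(\A)$, where $S$ is the map associated with $\A^\top$. Apply Lemma~\ref{lem:one}, and Lemma~\ref{lem:window} with $g=0$.
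\end{proof}

\begin{theorem}[A Priori Convergence Rate of TGDBEK]\label{thm:main}
Let $\A$ have no zero horizontal or lateral slice, let $\B$ be arbitrary, and let $\eta\in(0,1]$. Define $\Phi_1,\Phi,\Psi$ by \eqref{eq:constants} and put $\gamma=\shi^2/\slo^4$. For all $k\ge0$, the iterates of Algorithm~1 satisfy
\begin{align}
\nf{\X^{(k)}-\X_*}^2&\le(k+1)\Bigl(1+\frac k{\Phi_1}\Bigr)\Bigl(1-\frac1{\Phi_1}\Bigr)^k\gamma\,\nf{\B-\B^\perp}^2,\label{eq:mainA}\\
\nf{\X^{(k)}-\X_*}^2&\le114\,\Gamma\,(k+1)^2\Bigl(1-\frac1\Psi\Bigr)^k\gamma\,\nf{\B-\B^\perp}^2,\label{eq:mainB}
\end{align}
with the convention $0^0=1$. In particular, $\X^{(k)}$ converges linearly to $\X_*=\A^\dagger*\B$, and
\[
\frac1{1-\rho}\le\min\bigl\{\Phi_1,\ (1+\Phi^{1/3})^3\bigr\}.
\]
\end{theorem}

\begin{proof}
We compare $\X^{(k)}$ with the solution of the consistent system $\A*\X=\B-\Z^{(k+1)}$. This reflects the known relation between the column iteration and coordinate descent \cite{Dum,Du}. Define the following elements of $\ran(\A^\top)$:
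\[
\Y_k=\A^\dagger*\W_k,\qquad \D_k=\Y_{k+1}-\Y_k,\qquad \E_k=\X^{(k)}-\X_*+\Y_{k+1}.
\]
Since $\A*\Y_k=\W_k$, the residual in Algorithm~1 is $\mathcal R=-\A*\E_k$. Thus $J_k=J(\E_k)$. Using also $\Y_0=\X_*$, we obtain
\begin{equation}\label{eq:rec}
\X^{(k+1)}=\X^{(k)}-\cP_{J_k}*\E_k,\qquad \E_{k+1}=S(\E_k)+\D_{k+1},\qquad \E_0=\D_0 .
\end{equation}
Let $w_k=\ns{\W_k}/\slo$. By Lemma~\ref{lem:basic}(ii), \eqref{eq:equiv} and Lemma~\ref{lem:z},
\begin{equation}\label{eq:YD}
\ns{\Y_k}\le\nf{\W_k}\le w_k,\qquad \ns{\D_k}^2\le\nf{\W_{k+1}-\W_k}^2\le w_k^2-w_{k+1}^2 .
\end{equation}
By \eqref{eq:equiv}, any bound $\ns{\X^{(k)}-\X_*}^2\le Cw_0^2$ implies $\nf{\X^{(k)}-\X_*}^2\le C\gamma\nf{\B-\B^\perp}^2$. So we may work in the norm $\ns\cdot$.

\smallskip
\emph{Proof of \eqref{eq:mainA}.} The case $k=0$ is $\ns{\Y_0}\le w_0$. Let $k\ge1$ and $\alpha=1-1/\Phi_1$. We have $\X^{(k)}-\X_*=S(\E_{k-1})-\Y_k$, so \eqref{eq:rec} and Lemma~\ref{lem:one} give
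\[
\ns{\X^{(k)}-\X_*}\le\sum_{j<k}\alpha^{(k-j)/2}\ns{\D_j}+w_k .
\]
By Cauchy--Schwarz, \eqref{eq:YD} and summation by parts,
\[
\frac{\ns{\X^{(k)}-\X_*}^2}{k+1}\le\sum_{j<k}\alpha^{k-j}(w_j^2-w_{j+1}^2)+w_k^2
=\alpha^kw_0^2+(1-\alpha)\sum_{j=1}^k\alpha^{k-j}w_j^2 .
\]
Lemma~\ref{lem:z} gives $w_j^2\le\alpha^jw_0^2$, and \eqref{eq:mainA} follows.

\smallskip
\emph{Proof of \eqref{eq:mainB}.} Let $n\ge0$ be an integer. By Lemma~\ref{lem:z} and \eqref{eq:YD}, both $\ns{\Y_j}$ and $\ns{\D_j}$ are at most $q^nw_0$ for $j\ge nT$. Lemma~\ref{lem:window}, applied to \eqref{eq:rec}, and $q\ge3/4$ yield
\[
\ns{\E_{(n+1)T}}\le q\ns{\E_{nT}}+6\sqrt\Gamma\,Tq^nw_0\le q\ns{\E_{nT}}+8\sqrt\Gamma\,Tq^{n+1}w_0 .
\]
Since $\ns{\E_0}\le w_0$, induction gives $\ns{\E_{nT}}\le(1+8\sqrt\Gamma\,nT)q^nw_0$. For $k=nT+l$ with $0\le l<T$, we conclude that
\[
\ns{\X^{(k)}-\X_*}\le\ns{\E_k}+\ns{\Y_{k+1}}\le\ns{\E_{nT}}+(l+1)q^nw_0\le8\sqrt\Gamma\,(k+1)\,q^nw_0 .
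\]
Finally, $q^{2n}\le q^{-2}q^{2k/T}\le\frac{16}9(1-1/\Psi)^k$ by \eqref{eq:Tq}, and $64\cdot16/9<114$.
\end{proof}

\begin{remark}
Since $\Phi_1\le\Gamma_0$, the factor $1-1/\Phi_1$ never exceeds the factor $\max\{\alpha_0,\beta_0\}$ of \cite[Theorem~3.2]{MT}, whatever the value of $\theta$. It is strictly smaller when $\eta<1$. For $\eta\ge1/4$ we have $\Phi\le\eta\Gamma$, so for large $\Gamma$ the count $\Gamma_0/\eta$ is reduced, to leading order, by a factor of at least $\eta^{-2}\Gamma_0/\Gamma$. For $\eta\le\kappa/\Gamma$ we have $\Phi_1\le2\kappa$, a bound free of the dimensions.

These comparisons concern the rates, and we do not claim that the prefactors are optimal. For matrices, $\gamma=\sigma_{\min}^+(\m A)^{-2}$, whereas the corresponding constant in \cite{MT} is a maximum over all row blocks.
\end{remark}

\begin{remark}\label{rem:onestep}
A single step can be slower than the long-run rate. Let $0<s<\sqrt\eta<1$, and take two unit rows in $\mathbb R^2$ whose null lines meet at a small angle $(1+s)\psi$. Then $\Gamma=\sin^{-2}((1+s)\psi/2)$. Place a unit error between the lines, at angle $\psi$ from the first. For small $\psi$ only the first row is selected, and the squared error drops by $\sin^2\psi\sim4/((1+s)^2\Gamma)$. A uniform one-step contraction estimate therefore cannot give a leading constant below $(1+\sqrt\eta)^2/4$, which is strictly larger than $\max\{\eta,1/4\}$.
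\end{remark}

\section{Examples and sharpness}\label{sec:examples}

All examples in this section are computed exactly. A matrix system $\m A\m x=\m b$ becomes a tensor system, for any $N_3$ and $K$, if we set $\A_{:,:,1}=\m A$ and $\B_{:,1,1}=\m b$ and let all other entries vanish. Then $\widehat\A_f=\m A$ for all $f$, and the run, $\kappa$ and $\Gamma$ are unchanged.

\begin{example}[\textbf{Slow systems}]\label{ex:slow}
Fix $\eta\in(0,1]$, a real number $\ell\ge1$ and an integer $n\ge1$. We construct an inconsistent system with
\begin{equation}\label{eq:slow}
\kappa=\ell,\qquad\Gamma=n+\ell+1,\qquad\frac1{1-\rho}\ge\eta n+\frac\ell4 .
\end{equation}
By continuity there is $\varphi\in(0,\pi/4)$ with $\ell\tan^2\varphi+4\eta n\sin^2\varphi=1$. Let $\m M\in\mathbb R^{(n+2)\times(2n+2)}$ have the columns
\[
\m u_\pm=\sqrt{\ell/2}\,(\tan\varphi\,\m e_1\pm\m e_2),\qquad
\m v_{j,\pm}=\tfrac1{\sqrt2}\,(2\sqrt\eta\sin\varphi\,\m e_1\pm\m e_{j+2}),\quad j\in[n].
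\]
Then $\m M\m M^\top=\mathrm{diag}(1,\ell,1,\dots,1)$. With $\m y_\pm=\cos\varphi\,\m e_1\pm\sin\varphi\,\m e_2$, set
\[
\m A=\frac1{\sqrt2}\begin{bmatrix}\m M\\ \m M\end{bmatrix},\qquad
\m b=\frac1{\sqrt2}\begin{bmatrix}\m y_++\m e_1\\ \m y_+-\m e_1\end{bmatrix}.
\]
The matrix $\m A$ has no zero row or column, and it has the nonzero singular values of $\m M$. This gives the stated $\kappa$ and $\Gamma$. Also $\m b^\perp=(\m e_1,-\m e_1)/\sqrt2\ne\m0$. Identify $\mathbb R^{n+2}$ with $\ran(\m A)$ through the isometry $\m y\mapsto(\m y,\m y)/\sqrt2$. The columns of $\m A$ become those of $\m M$, and $\W_0$ becomes $\m y_+$.

At the error $\m y_\pm$, the scores of the columns $\m u_\pm$ and $\m u_\mp$ in Algorithm~1 are $\sin^22\varphi$ and $0$. Every other column has the score
\[
\frac{4\eta\sin^2\varphi\cos^2\varphi}{1+4\eta\sin^2\varphi}<\eta\sin^22\varphi .
\]
So only $\m u_\pm$ is selected, and the next error is
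\[
\m y_\pm-\sin2\varphi\,(\sin\varphi\,\m e_1\pm\cos\varphi\,\m e_2)=\cos2\varphi\;\m y_\mp .
\]
By induction, $\nf{\W_k}=\cos^k2\varphi$ for all $k$.

The $\X$-iterates cannot converge faster. Indeed, \eqref{eq:rec} and Lemma~\ref{lem:one} give $\ns{\E_k}\le\sqrt\Gamma\ns{\X^{(k+1)}-\X^{(k)}}$, so by Lemma~\ref{lem:basic}(ii),
\[
\kappa^{-1/2}\nf{\W_{k+1}}\le\ns{\Y_{k+1}}\le\sqrt\Gamma\,\ns{\X^{(k+1)}-\X^{(k)}}+\ns{\X^{(k)}-\X_*}.
\]
Taking $k$-th roots shows that $\rho\ge\cos^22\varphi$. Hence $1-\rho\le4\sin^2\varphi\le4/(\ell+4\eta n)$ by the choice of $\varphi$, which proves \eqref{eq:slow}.
\end{example}

\begin{theorem}[Worst-Case Rate of TGDBEK]\label{thm:sharp}
Fix $N_3,K\ge1$, $\eta\in(0,1]$ and $\bar\Gamma\ge3$. The suprema below run over all $N_1,N_2$ and all inconsistent systems \eqref{eq:system} in which $\A$ has no zero horizontal or lateral slice and obeys the indicated bounds.
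\begin{enumerate}
\item[(i)] With $L=\max\{\eta,\frac14\}\bar\Gamma$,
\[
L-3\le\sup_{\Gamma\le\bar\Gamma}\frac1{1-\rho}\le(1+L^{1/3})^3 .
\]
In particular, the supremum equals $\max\{\eta,\frac14\}\bar\Gamma+O(\bar\Gamma^{2/3})$, with an absolute implied constant.
\item[(ii)] If $1\le\bar\kappa\le\bar\Gamma$ and $L'=\eta\bar\Gamma+(\frac14-\eta)_+\bar\kappa$, then
\[
L'-3\le\sup_{\Gamma\le\bar\Gamma,\ \kappa\le\bar\kappa}\frac1{1-\rho}\le\bigl(1+(2L')^{1/3}\bigr)^3 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main}, since $\Phi\le L$ in (i) and $\Phi\le2L'$ in (ii).

For the lower bound in (ii), use Example~\ref{ex:slow} with $n=\lfloor\bar\Gamma-\ell-1\rfloor$, where $\ell=1$ if $\eta\ge1/4$ and $\ell=\min\{\bar\kappa,\bar\Gamma-2\}$ otherwise. Then $n\ge1$, $\Gamma\le\bar\Gamma$, $1\le\kappa\le\bar\kappa$, and
\[
\frac1{1-\rho}\ge\eta\bar\Gamma+(\tfrac14-\eta)\ell-2\eta .
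\]
For $\eta\ge1/4$ the right-hand side equals $L'+\frac14-3\eta\ge L'-3$. For $\eta<1/4$ it is at least $L'-\frac12$, because $\ell\ge\bar\kappa-2$. The lower bound in (i) is the case $\bar\kappa=\bar\Gamma$, in which $L'=L$.
\end{proof}

\begin{example}[\textbf{Separable blur}]\label{ex:blur}
Let $\A_{:,:,l}=c_l\m M$, where $\m M$ has no zero row or column and $\m0\ne\m c\in\mathbb R^{N_3}$ is a filter along the third mode. Then $\widehat\A_f=\hat c_f\m M$ and $p_i=\Vert\m M_{i,:}\Vert_2^2/\nf{\m M}^2$, and similarly for the columns. Hence
\[
\Gamma=\frac{\nf{\m M}^2}{\sigma_{\min}^+(\m M)^2},\qquad
\Gamma_0=\Gamma\,\frac{\sum_f|\hat c_f|^2}{\min_{f\in F}|\hat c_f|^2}.
\]
Thus $\Gamma$ does not depend on the filter, and neither does $\kappa$. For odd $N_3\ge3$ and the binomial filter $c_l=2^{1-N_3}\binom{N_3-1}{l-1}$, we have $|\hat c_f|=|\cos(\pi(f-1)/N_3)|^{N_3-1}$. The largest value is $1$ and the smallest is $\sin^{N_3-1}(\pi/(2N_3))$, so
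\[
\Gamma_0/\Gamma\ge(2N_3/\pi)^{2(N_3-1)} .
\]
This ratio multiplies the iteration count obtained from $\beta_0$. In Theorem~\ref{thm:main}, used with $h=1$, the filter affects only the prefactor and so enters the iteration count through a logarithm.
\end{example}

\begin{example}[\textbf{A run with $\theta=0$}]\label{ex:theta}
The number $\theta$ in \eqref{eq:old} is the minimum over $k$ of
\[
\theta_k=\nf{\cP_{J_k}*(\X^{(k)}-\X_*)}^2\big/\nf{\X^{(k)}-\X_*}^2,
\]
and it is stated in \cite{MT} to be positive. Given $\eta$, choose $a\ge\eta^{-1/2}$ and
\[
\m A=\begin{bmatrix}1&0&0\\1&a&a\\0&a^2&-a^2\\0&a^2&-a^2\end{bmatrix},\qquad
\m b=\begin{bmatrix}0\\2a\\1\\-1\end{bmatrix}.
\]
Here $\m A$ has full column rank, $\m x_*=(0,1,1)^\top$ and $\m b^\perp=(0,0,1,-1)^\top$. The first column has the score $2a^2$, and the other two have the score $4a^4/(a^2+2a^4)<2$. So $U_0=\{1\}$ and $\m b-\m z^{(1)}=(a,a,0,0)^\top$. The row scores are $a^2$, $a^2/(1+2a^2)$, $0$ and $0$, so $J_0=\{1\}$. The first row is orthogonal to $\m x^{(0)}-\m x_*$, which gives $\theta_0=0$ and $\alpha_0=1$. On this system the estimate of \cite{MT} does not imply convergence, while Theorem~\ref{thm:main} applies.
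\end{example}

\section{Conclusion}\label{sec:concl}

TGDBEK converges linearly to $\A^\dagger*\B$ whenever $\A$ has no zero horizontal or lateral slice, at a rate that can be bounded before the run. Its worst-case long-run iteration count per factor $e$ is $\max\{\eta,1/4\}\Gamma$ to leading order. Example~\ref{ex:slow} shows where the two branches come from. The term $\eta\Gamma$ is caused by many slices that stay just below the threshold, and the term $\Gamma/4$ by two nearly parallel slices that are selected in turn.

The following questions remain open.
\begin{enumerate}
\item \textbf{Prescribed spectral condition number.} For $\eta<1/4$, the bounds of Theorem~\ref{thm:sharp}(ii) leave a factor of up to two in the leading term.
\item \textbf{Second-order term.} We do not know whether the error $O(\Gamma^{2/3})$ in Theorem~\ref{thm:sharp}(i) can be replaced by $O(1)$.
\item \textbf{Arithmetic cost.} Our results count iterations. A lower threshold enlarges the blocks, so the threshold that minimizes the total work requires a separate analysis.
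\end{enumerate}

\begin{thebibliography}{99}
\small
\bibitem{MT} J.~Mabiala and L.~Tondji, A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product, arXiv:2608.21705, 2026.
\bibitem{KM} M.~E. Kilmer and C.~D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011), 641--658.
\bibitem{SV} T.~Strohmer and R.~Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.
\bibitem{ZF} A.~Zouzias and N.~M. Freris, Randomized extended Kaczmarz for solving least squares, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013), 773--793.
\bibitem{Du} K.~Du, Tight upper bounds for the convergence of the randomized extended Kaczmarz and Gauss--Seidel algorithms, \emph{Numer. Linear Algebra Appl.} 26 (2019), e2233.
\bibitem{Nutini} J.~Nutini, B.~Sepehry, I.~Laradji, M.~Schmidt, H.~Koepke and A.~Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, arXiv:1612.07838, 2016.
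\bibitem{NZ} Y.-Q. Niu and B.~Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, \emph{Appl. Math. Lett.} 104 (2020), 106294.
\bibitem{XYZ} A.-Q. Xiao, J.-F. Yin and N.~Zheng, On fast greedy block Kaczmarz methods for solving large consistent linear systems, arXiv:2210.05128, 2022.
\bibitem{ZL} Y.~Zhang and H.~Li, Greedy Motzkin--Kaczmarz methods for solving linear systems, arXiv:2011.06687, 2020.
\bibitem{MM} A.~Ma and D.~Molitor, Randomized Kaczmarz for tensor linear systems, arXiv:2006.01246, 2020.
\bibitem{Tang} L.~Tang, Y.~Yu, Y.~Zhang and H.~Li, Sketch-and-project methods for tensor linear systems, arXiv:2201.00667, 2022.
\bibitem{Li} Y.~Li, H.~Shen, X.~Shao and J.-F. Yin, Greedy residual Kaczmarz methods for tensor linear systems under the t-product, arXiv:2612.34963, 2026.
\bibitem{SQ} Sun and Qin, the greedy double block extended Kaczmarz (GDBEK) method for matrices, 2025; cited as described in \cite{MT}, where it is reference~10.
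\bibitem{BW} Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, \emph{SIAM J. Sci. Comput.} 40 (2018), A592--A606.
\bibitem{Dum} B.~Dumitrescu, On the relation between the randomized extended Kaczmarz algorithm and coordinate descent, \emph{BIT} 55 (2015), 1005--1015.
\end{thebibliography}

\end{document}
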